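\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bias}{\varepsilon_{\mathrm{bias}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hel}{\mathsf H}
\allowdisplaybreaks

\begin{document}
\title{Natural Policy Gradient with Optimal Dependence on Fisher Conditioning\\ and Sublinear Dependence on Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Fisher-non-degenerate policies, several policy gradient methods reach last-iterate $\eps$-optimality, up to the approximation error, with $\tilde O(\eps^{-2})$ trajectories. The coefficient of $\eps^{-2}$ grows quickly as the smallest Fisher eigenvalue $\mu_F$ decreases: it is of order $\mu_F^{-9}$ for NPG-HM of Feng, Wei and Chen, and $\mu_F^{-3}$ in the best later bound. We show that the right order is $\mu_F^{-2}$. Let $M_g$ bound the squared score, let $M_h$ bound the Hessian of the log-policy, and let $d$ be the number of parameters. We give a natural policy gradient method whose last iterate succeeds with high probability using, to leading order,
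\[
\tilde O\Big(\frac{M_gM_h\,\min\{d,\lceil d^{2/3}D^{1/3}\rceil\}}{\mu_F^2(1-\gamma)^3\eps^2}\Big)\ \text{trajectories},\qquad D=\frac{M_g^2}{M_h^2(1-\gamma)}.
\]
We also prove, on an explicit range of parameters, that every algorithm needs this many trajectories with the minimum replaced by $\min\{d,\sqrt{dD}\}$. In that range the upper bound is therefore optimal, up to logarithms, in all six parameters at once when $d\le D$. The dimension $D$ is the point at which the complexity stops growing linearly in $d$.
\end{abstract}

\section{Introduction}

Consider a discounted Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[-1,1]$ and initial distribution $\rho$. An agent acts with a policy $\pi_\theta$, $\theta\in\R^d$, and wants to maximize
\[
J(\theta)=\E\Big[\sum_{h\ge0}\gamma^hr^h\Big],\qquad s^0\sim\rho,\quad a^h\sim\pi_\theta(\cdot|s^h),\quad s^{h+1}\sim P(\cdot|s^h,a^h).
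\]
Let $\pi^*$ be an optimal policy and $J^*$ its value. We write $\Delta(\theta)=J^*-J(\theta)$ and $\Gamma=1/(1-\gamma)$.

Global guarantees for this nonconcave problem usually involve four constants: a bound $M_g$ on $\|\nabla\log\pi_\theta\|^2$, a bound $M_h$ on $\|\nabla^2\log\pi_\theta\|$, a lower bound $\mu_F$ on the Fisher information matrix, and a transferred approximation error $\bias$. Put
\[
\kappa=M_g/\mu_F,\qquad \kappa_h=M_h/\mu_F,\qquad \eps_0=\Gamma\sqrt{\bias}.
\]
The target is $\Delta\le\eps_0+\eps$, and $\eps^{-2}$ is the established rate in $\eps$. This paper is about the factor in front of $\eps^{-2}$. That factor is far from constant: $\kappa\ge d$ always holds, and $\kappa$ is much larger when some parameters act only on rare states or rare actions.

\subsection{Related works}

\paragraph{Sample complexity for global convergence.}
The transferred error was introduced in \cite{agarwal} and combined with Fisher non-degeneracy in \cite{liu}. The last-iterate rate $\tilde O(\eps^{-2})$ was obtained for Hessian-aided policy gradient in \cite{fatkhullin}. Feng, Wei and Chen \cite[Theorem 3.1]{feng} obtained it for a natural policy gradient (NPG) method, NPG-HM, and theirs is the theorem we improve. When $M_g=M_h=1$, their proof uses $\tilde O(\kappa^5\Gamma^5\eps^{-2})$ iterations, each with an inner loop of order $\kappa^4d$ samples. The bound in \cite{mondal} concerns the average iterate and involves the Kullback--Leibler (KL) divergence from $\pi^*$ to the initial policy, which can be infinite. The best last-iterate bound we know is that of Cesani, Papini and Restelli \cite{cesani}. It needs only weak gradient domination, and gives $\tilde O(\kappa^3\Gamma^4\eps^{-2})$ trajectories when $M_g=M_h=1$.

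\paragraph{The role of the assumptions.}
Naskar et al.\ \cite{naskar} showed that if Fisher non-degeneracy and the transferred error bound hold on all of $\R^d$, then every $\theta$ already has $\Delta(\theta)\le\eps_0$. They propose different conditions, under which they bound the gap of a uniformly sampled iterate. We keep the conditions of \cite{feng} but impose them only on a superlevel set of $J$. Our lower bound shows that the problem is then nontrivial.

\paragraph{Lower bounds.}
An $\Omega(\Gamma^2\eps^{-2})$ bound under gradient domination is proved in \cite{cesani}. The bounds of \cite{masiha} are for gradient oracles, and those of \cite{paczolay} are for stationarity in a model that hides states and actions. None of these determines the dependence on $\mu_F$ or $d$ for a learner that sees the trajectories and knows the policy class.

\paragraph{Techniques used here.}
Letting an online learner choose the update is the online-to-nonconvex conversion of \cite{cutkosky}, and we use the dynamic regret argument of \cite{zinkevich}. Truncated importance weights with an on-policy correction appear in \cite{acer}. Trajectory reuse is analyzed for NPG in \cite{lin}, and through covering arguments in \cite{montenegro}. Our inverse Fisher estimate is a preconditioned form of the stochastic Neumann series of \cite{lissa}. The importance of the bias of that estimate was noted in \cite{mondal}. The lower bound combines a chain construction in the spirit of \cite{arjevani} with random binning from wiretap coding \cite{wyner}.

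\subsection{Main contributions}
\begin{itemize}
\item We propose NPG with momentum and replay (NPG-MR). Its momentum vector competes with the mean score under $\pi^*$, which changes slowly along the iterates. This gives a last-iterate bound whose leading term is quadratic in $1/\mu_F$ and contains no KL divergence.
\item In high dimension, NPG-MR estimates most of the gradient from a replay buffer. This lowers the factor $d$ to $d^{2/3}D^{1/3}$ (Theorem~\ref{thm:upper}). For $M_g=M_h$, the leading term is $\tilde O(\kappa^{8/3}\Gamma^{10/3}\eps^{-2})$ even in the largest possible dimension $d=\kappa$.
\item We prove a lower bound for algorithms that know the policy class and may play arbitrary actions (Theorem~\ref{thm:lower}). On its range of parameters it matches the upper bound when $d\le D$, and it matches the power of $\mu_F$ in every dimension.
\end{itemize}

\begin{table}[ht]
\centering
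\caption{Leading term of the number of trajectories for $M_g=M_h=1$, without logarithms. Here $d\le\kappa=1/\mu_F$. The first entry is read off from the proof in \cite{feng}.}
\begin{tabular}{lll}
\toprule
Method & Trajectories & Last-iterate guarantee\\
\midrule
NPG-HM \cite{feng} & $\kappa^9d\,\Gamma^5\eps^{-2}$ & in expectation\\
(N)-HARPG \cite{fatkhullin} & $\mathrm{poly}(\kappa)\,\Gamma^6\eps^{-2}$ & in expectation\\
LVR-PG \cite{cesani} & $\kappa^3\Gamma^4\eps^{-2}$ & in expectation\\
\textbf{NPG-MR} (Theorem~\ref{thm:upper}) & $\kappa^2\min\{d,d^{2/3}\Gamma^{1/3}\}\Gamma^3\eps^{-2}$ & with high probability\\
\midrule
\textbf{Lower bound} (Theorem~\ref{thm:lower}) & $\kappa^2\min\{d,d^{1/2}\Gamma^{1/2}\}\Gamma^3\eps^{-2}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organization}
Section~\ref{sec:pre} introduces the estimators. Section~\ref{sec:alg} states the algorithm and both theorems. Section~\ref{sec:proof} proves the theorems from a list of lemmas. Section~\ref{sec:conc} discusses what remains open, and Section~\ref{sec:lemmas} proves the lemmas.

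\section{Preliminaries}\label{sec:pre}
The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_A^2=v^\top Av$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\subsection{Policy gradient}
Let $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. A trajectory $\tau\sim p_\theta$ follows $\pi_\theta$ for $L$ steps, where $L$ is independent of the process and $\Prob(L>h)=\gamma^h$. One trajectory thus costs $\Gamma$ transitions on average. Its last reward $r(\tau)=r^{L-1}$ satisfies $J(\theta)=\Gamma\,\E_{p_\theta}r(\tau)$. Hence
\[
\nabla J(\theta)=\E_{p_\theta}g(\tau;\theta),\qquad g(\tau;\theta)=\Gamma r(\tau)S_\theta(\tau),\qquad S_\theta(\tau)=\sum_{h<L}\psi_\theta(s^h,a^h).
\]
The last state-action pair of $\tau$ has the discounted visitation distribution $\tilde d_{\pi_\theta}$.

\subsection{Natural policy gradient}
The Fisher matrix is $F(\theta)=\E_{\tilde d_{\pi_\theta}}[\psi_\theta\psi_\theta^\top]$, and the NPG direction is $w^*_\theta=F(\theta)^{-1}\nabla J(\theta)$. With $A^{\pi_\theta}$ the advantage function, the performance difference lemma \cite{kakade} states that
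\begin{equation}\label{eq:pdl}
\Delta(\theta)=\Gamma\,\E_{\tilde d_{\pi^*}}A^{\pi_\theta}(s,a).
\end{equation}

\subsection{Replay with truncated weights}
Fix an anchor $\bar\theta$ and let $\omega(\tau)=p_\theta(\tau)/p_{\bar\theta}(\tau)$, which is a product of known policy ratios. Since $p_\theta=\min(p_\theta,p_{\bar\theta})+(p_\theta-p_{\bar\theta})_+$,
\begin{equation}\label{eq:split}
\nabla J(\theta)=\E_{p_{\bar\theta}}\big[\min(1,\omega)\,g(\tau;\theta)\big]+\E_{p_\theta}\big[(1-1/\omega)_+\,g(\tau;\theta)\big].
\end{equation}
We call these the \emph{replay term} and the \emph{fresh term}. Both weights lie in $[0,1]$, so no assumption on importance weights is needed. The fresh weight is controlled by the Hellinger distance $\Hel(\theta,\bar\theta)=\|\sqrt{p_\theta}-\sqrt{p_{\bar\theta}}\|_{L^2}$.

\section{NPG-MR and Its Global Convergence}\label{sec:alg}
\subsection{NPG-MR}
Fix $\eps\in(0,\Gamma]$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, define
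\[
D=\frac{\kappa^2\Gamma}{\kappa_h^2},\qquad d_\star=\min\big\{d,\lceil(d^2D)^{1/3}\rceil\big\},\qquad Z=\frac{2\kappa\kappa_h\Gamma^2}{\eps\delta},\qquad \iota=\lceil C_0\log Z\rceil .
\]
The iteration count and step sizes are
\[
n=\lceil\iota^2\kappa\kappa_h\Gamma^2/\eps\rceil,\qquad T=n\iota+1,\qquad \eta=1/n,\qquad \beta=\Gamma^{-2},\qquad \alpha=\beta\mu_F/6 .
\]
The sample sizes and the refresh period are
\[
K=\lceil\iota^2\kappa\rceil,\qquad b=\Big\lceil\iota^5\Big(\kappa+\frac{d_\star\Gamma}{\eps}\Big)\Big\rceil,\qquad B=\Big\lceil\frac{\iota^4\kappa d\,\Gamma^3}{\eps^2}\Big\rceil,\qquad T_r=\Big\lceil n\sqrt{\frac{d_\star}{\kappa^2\Gamma}}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{NPG with Momentum and Replay (NPG-MR)}\label{alg:main}
\KwIn{initial parameter $\theta_1$; set $m_1=0$}
\For{$t=1,\dots,T-1$}{
\eIf{$d_\star=d$}{
$\hat g_t=$ average of $g(\tau;\theta_t)$ over $b$ new trajectories from $p_{\theta_t}$\;
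}{
If $T_r$ divides $t-1$, set $\bar\theta=\theta_t$ and replace the buffer by $B$ new trajectories from $p_{\bar\theta}$\;
$\hat g_t=$ \eqref{eq:split} at $\theta_t$, with the replay term averaged over the buffer and the fresh term averaged over $b$ new trajectories from $p_{\theta_t}$\;
}
$P_t=$ output of Algorithm~\ref{alg:inv} at $\theta_t$\;
$\theta_{t+1}=\theta_t+\eta P_t(m_t+\beta\hat g_t)$\;
$m_{t+1}=$ projection of $m_t+\alpha P_t^\top\hat g_t$ onto $\{m:\|m\|^2\le M_g\}$\;
}
\KwOut{$\theta_T$}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Nearly unbiased inverse Fisher matrix}\label{alg:inv}
\KwIn{parameter $\theta$}
Form $\hat F_0,\dots,\hat F_\iota$, each an average of $\psi_\theta\psi_\theta^\top$ over the last pairs of $K$ new trajectories from $p_\theta$\;
Set $P^0=\hat F_0^\dagger$ and $P^j=P^{j-1}+\hat F_0^\dagger(I-\hat F_jP^{j-1})$ for $j=1,\dots,\iota$\;
\KwOut{$P^\iota$}
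\end{algorithm}

The momentum $m_t$ accumulates natural gradients, and it is preconditioned a second time before it moves $\theta$. The reason is that a step along $F^{-1}m$ changes $J$ at rate $\ip{m}{w_\theta^*}$. For $m=\E_{\tilde d_{\pi^*}}\psi_\theta$ this rate is at least $\Delta(\theta)-\eps_0$, and online gradient ascent on $m$ does almost as well as this unknown vector.

\subsection{Global convergence of NPG-MR}
\begin{assumption}\label{as:smooth}
The support of $\pi_\theta(\cdot|s)$ does not depend on $\theta$. The function $\log\pi_\theta(a|s)$ is $C^2$ in $\theta$, with $\|\psi_\theta(s,a)\|^2\le M_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$ for all $\theta,s,a$.
\end{assumption}

\begin{assumption}\label{as:local}
At every point of $\Theta=\{\theta:\Delta(\theta)\le\max(\Delta(\theta_1),\eps_0)+\eps\}$,
\[
F(\theta)\succeq\mu_FI\qquad\text{and}\qquad \E_{\tilde d_{\pi^*}}\big(A^{\pi_\theta}(s,a)-(1-\gamma)\ip{w^*_\theta}{\psi_\theta(s,a)}\big)^2\le\bias .
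\]
\end{assumption}

These are the assumptions of \cite{feng} with $\Theta$ in place of $\R^d$. Since $\operatorname{tr}F\le M_g$ and $F=-\E\nabla^2\log\pi_\theta\preceq M_hI$, they imply $d\le\kappa$ and $\kappa_h\ge1$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:local}, with probability at least $1-\delta$ all iterates of Algorithm~\ref{alg:main} lie in $\Theta$ and
\[
J^*-J(\theta_T)\le\frac{\sqrt{\bias}}{1-\gamma}+\eps .
\]
The number of trajectories used is at most
\begin{equation}\label{eq:upper}
C\iota^8\Big(\frac{\kappa\kappa_h\,d_\star\,\Gamma^3}{\eps^2}+\frac{\kappa^2\kappa_h\Gamma^2}{\eps}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The first term of \eqref{eq:upper} dominates once $\eps\le d_\star\Gamma/\kappa$. Taking $\delta=\eps/(2\Gamma)$ gives $\E\Delta(\theta_T)\le\eps_0+2\eps$. The number of policy updates is $\tilde O(\eps^{-1})$, against $\tilde O(\eps^{-2})$ in \cite{feng}. The transferred error enters only through \eqref{eq:cert} below, a one-sided condition of the type used in \cite{naskar}.
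\end{remark}

\subsection{A lower bound}
In the next theorem an algorithm knows the policy class and the family of MDPs. In each episode it starts from $\rho$, plays arbitrary actions for as long as it likes, and observes all states and rewards. It finally returns a parameter $\hat\theta$.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_1,c>0$ with the following property. Let $\Lambda=\lceil C_1\log(\kappa\Gamma/\eps)\rceil$, and suppose that
\[
\gamma\ge\tfrac12,\qquad \kappa\ge\Lambda^{10},\qquad \Lambda\le d\le\kappa/\Lambda,\qquad \sqrt{\kappa\Gamma}\le\kappa_h\le\kappa,\qquad \eps\le\Gamma/\kappa .
\]
Then there are one policy class and a finite family of MDPs that satisfy Assumptions~\ref{as:smooth} and~\ref{as:local} with $\theta_1=0$ and $\eps_0=(\kappa-15)\eps$, for which the following holds. Every algorithm using at most
\[
\frac{c}{\Lambda^{12}}\cdot\frac{\kappa\kappa_h\min\{d,\sqrt{dD}\}\,\Gamma^3}{\eps^2}
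\]
episodes has $\Prob(\Delta(\hat\theta)\le\eps_0+\eps)<1/2$ on some member of the family.
\end{theorem}

\begin{remark}
The range includes $M_h=M_g$ with any $2\le\Gamma\le\kappa$, and then $D=\Gamma$. Within the range, for $d\le D$ the minimax number of trajectories is
\[
\tilde\Theta\Big(\frac{M_gM_h\,d}{\mu_F^2(1-\gamma)^3\eps^2}\Big).
\]
For $d>D$, Theorem~\ref{thm:upper} improves on this expression by a factor $(d/D)^{1/3}$, and the two theorems differ by $(d/D)^{1/6}$.
\end{remark}

\section{Proofs of the Main Theorems}\label{sec:proof}
All lemmas of this section are proved in Section~\ref{sec:lemmas}.

\subsection{The upper bound}
The numbers $d,\kappa,\kappa_h,\Gamma,1/\eps,1/\delta$ are at most $Z$. We take $C_0$ so large that $\iota$ exceeds any absolute constant we need, and each of the finitely many polynomials in $(Z,\iota)$ below is at most $e^{\iota/10}$. Put $\sigma^2=\eps\Gamma^2/\sqrt\iota$.

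\begin{lemma}\label{lem:basic}
For all $\theta,v\in\R^d$ and $\lambda\ge0$, with $\tau\sim p_\theta$:
\begin{enumerate}
\item[(a)] $\E S_\theta S_\theta^\top=\Gamma F(\theta)$ and $\Prob(\|S_\theta\|>2\lambda\sqrt{M_g\Gamma})\le3e^{-\lambda}$;
\item[(b)] $\|\nabla^2J(\theta)\|\le2\Gamma^2M_h$ and $\ip{v}{\nabla J(\theta)}^2\le\E\ip{v}{g(\tau;\theta)}^2\le\Gamma^3\|v\|^2_{F(\theta)}$;
\item[(c)] $\Hel(\theta+v,\theta)\le\frac12\sqrt\Gamma\,\|v\|_{F(\theta)}+C\Gamma(M_g+M_h)\|v\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cert}
The vector field $u(\theta)=\E_{\tilde d_{\pi^*}}\psi_\theta$ is $M_h$-Lipschitz and satisfies $\|u\|^2\le M_g$. For $\theta\in\Theta$,
\begin{equation}\label{eq:cert}
\ip{u(\theta)}{w^*_\theta}\ge\Delta(\theta)-\eps_0 .
\end{equation}
\end{lemma}

The next three lemmas control the three sources of sampling error.

\begin{lemma}\label{lem:inv}
Let $\theta\in\Theta$ and $F=F(\theta)$. In Algorithm~\ref{alg:inv}, replace by $F$ every $\hat F_j$ with $\|F^{-1/2}\hat F_jF^{-1/2}-I\|>1/8$. A replacement occurs with probability at most $e^{-\iota}$. For the resulting output $P$, the matrix $W=F^{1/2}PF^{1/2}$ satisfies $\|W-I\|\le1/5$ and $\|\E W-I\|\le e^{-\iota}$.
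\end{lemma}

\begin{lemma}\label{lem:buffer}
Fix $\bar\theta$ and draw a buffer of $B$ trajectories from $p_{\bar\theta}$. Let $e'(\theta)$ be the error of the buffer average for the replay term in \eqref{eq:split}. With probability at least $1-e^{-\iota/2}$,
\[
\|e'(\theta)\|_{F(\theta)^{-1}}\le\eps/\sqrt{\kappa\iota}\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta-\bar\theta\|\le5\sqrt{M_g}/\mu_F .
\]
\end{lemma}

\begin{lemma}\label{lem:fresh}
Let $\theta\in\Theta$. If $d_\star<d$, let $\bar\theta$ satisfy $\Hel(\theta,\bar\theta)^2\le\iota d_\star/\kappa$. Let $e$ be the average over the $b$ new trajectories in Algorithm~\ref{alg:main}, minus its mean. Then
\[
\E\|e\|^2_{F(\theta)^{-1}}\le\sigma^2\qquad\text{and}\qquad\Prob(\|e\|_{F(\theta)^{-1}}>\sigma)\le e^{-\iota/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $F_t=F(\theta_t)$, $g_t=\nabla J(\theta_t)$, $u_t=u(\theta_t)$ and $|x|_t=\|x\|_{F_t^{-1}}$. Decompose $\hat g_t=g_t+e_t+e'_t$ into the gradient, the fresh error and the replay error. If $d_\star=d$ then $e'_t=0$. Let $\E_t$ condition on everything before iteration $t$ and on the buffer used in iteration $t$.

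\emph{Step 1: a safeguarded run.} We analyze a modified run that stops at the first $t$ with $\theta_t\notin\Theta$. Until then it makes the replacements of Lemma~\ref{lem:inv}, replaces $e_t$ by $0$ if $|e_t|_t>\sigma$, and replaces $e'_t$ by $0$ if $|e'_t|_t>\eps/\sqrt{\kappa\iota}$. If it never stops and makes no replacement, it coincides with the true run.

Since $\eps/\sqrt{\kappa\iota}\le\sigma\le\Gamma^{3/2}$, we have $|\hat g_t-g_t|_t\le2\sigma$. By Lemma~\ref{lem:basic}(b), $|g_t|_t\le\Gamma^{3/2}$, so $|\hat g_t|_t\le3\Gamma^{3/2}$. Also $|m_t|_t,|u_t|_t\le\sqrt\kappa$. Hence $v_t=P_t(m_t+\beta\hat g_t)$ obeys
\begin{equation}\label{eq:speed}
\|v_t\|_{F_t}\le\tfrac65(\sqrt\kappa+3)\le5\sqrt\kappa,\qquad \|v_t\|\le5\sqrt{M_g}/\mu_F .
\end{equation}

Suppose $d_\star<d$. Then $D<d\le\kappa$, which gives $\kappa\Gamma<\kappa_h^2$. Together with $\eta\le1/(\kappa\kappa_h\Gamma)$ this yields $\eta\sqrt{\kappa\Gamma}(\kappa+\kappa_h)\le2$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:speed},
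\[
\Hel(\theta_{t+1},\theta_t)\le C\eta\sqrt{\kappa\Gamma}+C\eta^2\kappa\Gamma(\kappa+\kappa_h)\le C\eta\sqrt{\kappa\Gamma}.
\]
At most $n\sqrt{d_\star/(\kappa^2\Gamma)}\le n$ steps separate $\theta_t$ from its anchor. Therefore $\Hel(\theta_t,\bar\theta)^2\le Cd_\star/\kappa$ and $\|\theta_t-\bar\theta\|\le5\sqrt{M_g}/\mu_F$.

So Lemmas~\ref{lem:inv}--\ref{lem:fresh} apply whenever they are needed, and a replacement ever occurs with probability at most $3Te^{-\iota/2}$. Lemma~\ref{lem:buffer} is uniform in $\theta$, so it does not matter that $\theta_t$ depends on the buffer. By Cauchy--Schwarz, the safeguarded fresh error satisfies $|\E_te_t|_t\le\sigma e^{-\iota/4}$.

\emph{Step 2: one iteration.} Let $\hat w_t=P_t^\top\hat g_t$ and
\[
X_t=\ip{u_t}{(F_t^{-1}-P_t^\top)g_t}-\ip{u_t-m_t}{P_t^\top e_t}.
\]
Substituting $P_t^\top g_t=\hat w_t-P_t^\top(e_t+e'_t)$ gives the identity
\[
\ip{g_t}{P_tm_t}=\ip{u_t}{F_t^{-1}g_t}-X_t-\ip{u_t-m_t}{\hat w_t}+\ip{u_t-m_t}{P_t^\top e'_t}.
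\]
Its last term is at most $3\eps/\sqrt\iota$ in absolute value. Moreover,
\[
\ip{g_t}{P_t\hat g_t}\ge\tfrac45|g_t|_t^2-\tfrac{12}5\sigma|g_t|_t\ge\tfrac12|g_t|_t^2-5\sigma^2 .
\]
Lemma~\ref{lem:basic}(b) and \eqref{eq:speed} give $J(\theta_{t+1})\ge J(\theta_t)+\eta\ip{g_t}{v_t}-25\eta^2\kappa\kappa_h\Gamma^2$. We have $\eta\kappa\kappa_h\Gamma^2\le\eps/\iota^2$ and $\beta\sigma^2=\eps/\sqrt\iota$. Writing $\mathcal E_t=\Delta(\theta_t)-\eps_0$ and using \eqref{eq:cert}, we obtain
\begin{equation}\label{eq:rec}
\mathcal E_{t+1}\le(1-\eta)\mathcal E_t+\eta Y_t,\qquad Y_t=X_t+\ip{u_t-m_t}{\hat w_t}-\frac\beta2|g_t|_t^2+\frac{C\eps}{\sqrt\iota}.
\end{equation}

\emph{Step 3: sums over intervals.} Let $\mathcal I$ be an interval of at most $n$ iterations, all before the run stops. Since projection is nonexpansive,
\[
2\alpha\ip{u_t-m_t}{\hat w_t}\le\|m_t-u_t\|^2-\|m_{t+1}-u_t\|^2+\alpha^2\|\hat w_t\|^2 .
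\]
Changing $u_t$ to $u_{t+1}$ in the middle term costs at most $4\sqrt{M_g}\|u_{t+1}-u_t\|\le20\eta\kappa_hM_g$. Also $\|\hat w_t\|^2\le3(|g_t|_t^2+4\sigma^2)/\mu_F$. Telescoping gives
\begin{equation}\label{eq:regret}
\sum_{t\in\mathcal I}\ip{u_t-m_t}{\hat w_t}\le72\kappa\kappa_h\Gamma^2+\beta\sum_{t\in\mathcal I}\big(\tfrac14|g_t|_t^2+\sigma^2\big).
\end{equation}

Next, $|X_t|\le c_t:=\sqrt\kappa(|g_t|_t/5+3\sigma)$, and $c_t$ is known before iteration $t$. Since $P_t$ and $e_t$ are conditionally independent,
\[
|\E_tX_t|\le\sqrt\kappa\big(\Gamma^{3/2}e^{-\iota}+3\sigma e^{-\iota/4}\big)\le\eps/\iota .
\]
Set $X_t=c_t=0$ after the run stops. Hoeffding's lemma gives $\E_t\exp(\lambda(X_t-\E_tX_t)-\lambda^2c_t^2/2)\le1$. Take $\lambda=\beta/\kappa$, and apply Markov's inequality and a union bound. With probability at least $1-T^2e^{-\iota}$, every $\mathcal I$ satisfies
\begin{equation}\label{eq:mart}
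\sum_{t\in\mathcal I}X_t\le\iota\kappa\Gamma^2+\sum_{t\in\mathcal I}\Big(\frac\beta{25}|g_t|_t^2+9\beta\sigma^2+\frac\eps\iota\Big).
\end{equation}
The negative term of $Y_t$ absorbs the gradient terms in \eqref{eq:regret} and \eqref{eq:mart}. Therefore
\[
\eta\sum_{t\in\mathcal I}Y_t\le C\eps/\sqrt\iota\le\eps/4 .
\]

\emph{Step 4: conclusion.} Let $N$ be an auxiliary geometric variable with $\Prob(N>j)=(1-\eta)^j$, so that $\E N=n$. On the event of Step 3,
\[
\eta\sum_{k=1}^t(1-\eta)^{t-k}Y_k=\E_N\Big[\eta\sum_{\max(0,t-N)<k\le t}Y_k\Big]\le\frac\eps4\,\E\lceil N/n\rceil\le\frac\eps2 .
\]
Unrolling \eqref{eq:rec} gives $\mathcal E_{t+1}\le(1-\eta)^t\max(\mathcal E_1,0)+\eps/2$ whenever $\theta_1,\dots,\theta_t\in\Theta$. Hence $\theta_{t+1}\in\Theta$, the run never stops, and $\mathcal E_T\le2\Gamma e^{-\iota}+\eps/2\le\eps$. The total failure probability is at most $3Te^{-\iota/2}+T^2e^{-\iota}\le\delta$.

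The iterations use $n\iota(b+(\iota+1)K)$ trajectories, which is within \eqref{eq:upper}. If $d_\star<d$, there are also at most $2\iota\kappa\sqrt{\Gamma/d_\star}$ buffers of size $B$. In that case $d_\star^3\ge d^2D$, which is the inequality $d\kappa\sqrt{\Gamma/d_\star}\le\kappa_hd_\star$. So the buffers are within \eqref{eq:upper} as well.
\end{proof}

\subsection{The lower bound}
The hard MDP hides unit vectors $z_1,\dots,z_\ell$. A policy whose parameter encodes $z_i$ receives a weak hint about $z_{i+1}$, and good parameters encode a late $z_i$. Two blocks of the parameter store the vectors alternately, so the chain can be much longer than $d$.

We take $C_1$ so large that $\Lambda$ exceeds any absolute constant we need. Let
\[
\ell_0=\min\{\kappa_h,\kappa\sqrt{\Gamma/d}\},\quad \ell=\lfloor\ell_0/\Lambda^4\rfloor,\quad m=\lfloor(d-1)/2\rfloor,\quad p=\min\{1,\Lambda\kappa\Gamma/\ell_0^2\}.
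\]
Rescaling $\theta$ multiplies $M_g,M_h,\mu_F$ by a common factor and changes nothing else. We may therefore assume $\mu_F=\mu:=\kappa/(\Lambda^3\ell^2)$. The hypotheses give $\ell_0^2\ge\kappa\Gamma$ and $\mu\ge\Lambda^5\kappa/\ell_0^2$, and consequently
\begin{equation}\label{eq:par}
\ell\ge\Lambda,\qquad p\ge\max\Big\{\frac{\Lambda d}\kappa,\frac\Lambda{\kappa_h},\frac{\kappa\Gamma}{\ell_0^2}\Big\},\qquad \frac p\Gamma\le\frac\mu{\Lambda^4},\qquad M_g\ge M_h\ge\Lambda^5 .
\end{equation}

Write $\theta=(x,y^0,y^1)\in\R\times\R^m\times\R^m$, with one more unused coordinate if $d$ is even. Let $\theta_{[i]}=y^{i\bmod2}$. Let $\alpha_0\in(0.45,0.5)$ solve $2\alpha_0=\cos\alpha_0$. We say that $\theta$ \emph{holds} $z_i$ if $\|\theta_{[i]}-\alpha_0z_i\|\le0.1$. Fix a smooth nondecreasing function $\varsigma$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

\begin{lemma}\label{lem:land}
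Let $z=(z_1,\dots,z_\ell)$ be unit vectors in $\R^m$, and put $z_{\ell+1}=0$. There are $C^2$ functions $\Psi=\Psi_z:\R^d\to\R$ and $\Phi:\R^d\to[0,1]$ such that the following hold for $R=\Phi\cdot(\Psi+10\ell)$.
\begin{enumerate}
\item[(a)] $\Psi$ is bounded above, $\|\nabla\Psi\|,\|\nabla^2\Psi\|,\|\nabla\Phi\|\le C$, and $R(0)=10\ell$. On the support of $\Phi$ we have $0<\Psi+10\ell\le21\ell$.
\item[(b)] $\ip{\nabla\Psi}{\nabla\Phi}\ge c\|\nabla\Phi\|$ everywhere.
\item[(c)] If $8\ell\le R\le19\ell$, then $\Phi\|\nabla\Psi\|^2\ge c$.
\item[(d)] If $R(\theta)\ge13\ell$, then $\theta$ holds $z_i$ for an index $i\ge\ell/4$ determined by $x$ alone.
\item[(e)] $R(\theta)=\sum_{i=0}^\ell\big(f_i(\theta)+\tilde f_i(\theta)\sin\ip{z_{i+1}}{\theta_{[i+1]}}\big)$, where $f_i,\tilde f_i$ depend on $z$ only through $z_1,\dots,z_i$. For $i\ge1$ they vanish unless $\theta$ holds $z_i$. The functions $f_i/\ell$ and $\tilde f_i$, and their first two derivatives, are bounded by $C_2/4$ for an absolute constant $C_2$.
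\end{enumerate}
\end{lemma}

Define
\[
k=\lceil\Gamma\rceil,\qquad \nu=\frac{10C_2\eps}{\ell p\gamma^{k+3}\Gamma},\qquad Q=\Big\lfloor\frac m{800\nu^2}\Big\rfloor,\qquad U=\ell Q .
\]
Since $\gamma^{k+3}\ge c$ and $\eps\le\Gamma/\kappa$, we have $\nu\ell\le C/(\kappa p)\le1/4$. The next lemma divides the possible values of $z_i$ into $U$ bins so that $Q$ hints do not reveal the bin.

\begin{lemma}\label{lem:code}
There are disjoint sets $\mathcal C_{i,h}\subset\{\pm m^{-1/2}\}^m$, for $1\le i\le\ell$ and $1\le h\le U$, all of the same size and of size at least $\kappa$, with the following properties.
\begin{enumerate}
\item[(a)] Distinct points of their union are at distance at least $1$.
\item[(b)] Let $z_i$ be uniform on $\mathcal C_i=\bigcup_h\mathcal C_{i,h}$. An observer receives $Q$ random signs, the $j$th with conditional mean $o_j+\nu\xi_j\sin\ip{z_i}{y_j}$. It chooses $|o_j|\le1/2$, $|\xi_j|\le1$ and $y_j\in\R^m$ from the earlier signs and its own randomness. It then names at most $Q$ bins. The probability that it names the bin of $z_i$ is at most $1/4$.
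\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the MDPs and the policy class.} There is one MDP for each $z\in\mathcal Z=\prod_i\mathcal C_i$. Action sets depend on the state, absorbing states have a single action, and rewards are zero unless stated.
\begin{enumerate}
\item \emph{Start.} The initial state $s_*$ has an action $a_{z'}$ for each $z'\in\mathcal Z$, with
\[
\pi_\theta(a_{z'}|s_*)=\zeta\exp\big(\Lambda\ell\mu\,\Psi_{z'}(\theta)\big),
\]
where $\zeta>0$ is small. One further action has the remaining probability. The action $a_z$ pays $\kappa\eps/\Gamma\le1$ and returns to $s_*$. Every other action leads to the next phase with probability $p$, and to an absorbing sink otherwise.

\item \emph{Averaging.} For $k$ steps the action is a vector in $\R^d$. Under $\pi_\theta$ it is $\theta$ plus independent logistic noise of scale $\sigma_0$ in each coordinate, where $p\gamma(1-\gamma^k)/(3\sigma_0^2)=2\mu$. The state records the step number and the running sum. Let $\bar a$ be the average of the $k$ actions.

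\item \emph{Gate.} The action $(i,h)$ has probability $\frac1{10}\exp(-\Lambda(1-\Upsilon_{i,h}(\theta)))$, where
\[
\Upsilon_{i,h}(\theta)=\sum_{z'\in\mathcal C_{i,h}}\varsigma\big(3-100\|\theta_{[i]}-\alpha_0z'\|^2\big).
\]
An action labelled $i=0$ has probability $1/10$, and a null action has the rest. The action $0$ is accepted, and $(i,h)$ is accepted when $z_i\in\mathcal C_{i,h}$. An accepted action leads to the state $(i,z_1,\dots,z_i,\bar a)$. All others lead to the sink.

\item \emph{Hint.} In that state the action is a pair of signs $(\xi',\xi)$. Under $\pi_\theta$ they are independent, with means $f_i(\theta)/(C_2\ell)$ and $\tilde f_i(\theta)/(C_2c_0)$, where $c_0$ is defined below. The MDP then moves to one of two absorbing states, with reward $X=\pm1$ per step, where
\[
\E[X\mid\text{past}]=\nu\big(\ell\xi'+\xi\sin\ip{z_{i+1}}{\bar a_{[i+1]}}\big).
\]
\end{enumerate}
Here $c_0=\E\cos\ip{z'}{(\bar a-\theta)_{[1]}}$ under $\pi_\theta$. By symmetry it is the same for all $z'\in\{\pm m^{-1/2}\}^m$. The argument of the cosine has variance at most $C\sigma_0^2/k\le Cp/(\mu\Gamma)$, so $c_0\in[1/2,1]$ by \eqref{eq:par}.

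By Lemma~\ref{lem:code}(a), each $\Upsilon_{i,h}$ lies in $[0,1]$ and at most two are nonzero at any $\theta$. Also $\ell U\le(\kappa\Gamma/\eps)^C\le e^\Lambda$. So the null action has probability at least $0.6$. The policy class is thus well defined, and it does not depend on $z$.

\emph{Step 2: Assumption~\ref{as:smooth}.} For the actions $a_{z'}$, the squared score is at most $C(\Lambda\ell\mu)^2=CM_g/\Lambda$, and the Hessian is at most $C\Lambda\ell\mu\le CM_h/\Lambda^3$. For the remaining action at $s_*$, both tend to $0$ uniformly as $\zeta\to0$. In the averaging phase the two bounds are $d/\sigma_0^2\le Cd\mu/p$ and $1/\sigma_0^2\le C\mu/p$. In the last two phases both are at most $C\Lambda^2$. By \eqref{eq:par}, Assumption~\ref{as:smooth} holds.

\emph{Step 3: Assumption~\ref{as:local}.} As $\zeta\to0$, the quantities $J,\nabla J,F$ converge, uniformly in $\theta$ and $z$, to those of the process that leaves $s_*$ at once. We compute in this limit and leave room in the final inequalities.

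If $\theta$ holds $z_i$, the accepted gate action with index $i$ has probability exactly $1/10$. Also $\E\sin\ip{z_{i+1}}{\bar a_{[i+1]}}=c_0\sin\ip{z_{i+1}}{\theta_{[i+1]}}$. Lemma~\ref{lem:land}(e) and the choice of $\nu$ give
\[
J(\theta)=\eps R(\theta)/\ell .
\]
A logistic location family has Fisher information $1/(3\sigma_0^2)$, so the averaging phase contributes $2\mu I$ to $F$. The later phases add a positive semidefinite matrix of norm at most $Cp\Lambda^2/\Gamma\le C\mu/\Lambda^2$. Thus $F\succeq2\mu I$ and $F^{-1}=(I+E)/(2\mu)$ with $\|E\|\le C/\Lambda^2$.

Leaving $s_*$ earns at most $p\Gamma\nu(\ell+1)\le C\eps$ under any policy. So $\pi^*$ always plays $a_z$, $J^*=\kappa\eps$, and $\tilde d_{\pi^*}$ is the point mass at $(s_*,a_z)$. By \eqref{eq:pdl}, the transferred error at $\theta$ equals $(1-\gamma)^2(\Delta-\Xi)^2$, where
\[
\Xi=\Lambda\ell\mu\ip{\nabla\Psi}{F^{-1}\nabla J}=\frac{\Lambda\eps}2\big\langle\nabla\Psi,(I+E)\big(\Phi\nabla\Psi+(\Psi+10\ell)\nabla\Phi\big)\big\rangle .
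\]
Parts (a) and (b) of Lemma~\ref{lem:land} give
\[
\tfrac14\Lambda\eps\,\Phi\|\nabla\Psi\|^2\le\Xi\le C\Lambda\ell\eps\le\kappa\eps/2\le\Delta .
\]
By part (c), $\Xi\ge11\eps$ when $8\ell\le R\le19\ell$. Since $\Delta=(\kappa-R/\ell)\eps$, we get $0\le\Delta-\Xi\le(\kappa-19)\eps$ on all of $\{R\ge8\ell\}$. Finally, $\Delta(0)=(\kappa-10)\eps$.

It follows that for small $\zeta$ we have $\Theta\subset\{R\ge8\ell\}$, and Assumption~\ref{as:local} holds with $\eps_0=(\kappa-15)\eps$. Moreover, $\Delta(\hat\theta)\le\eps_0+\eps$ forces $R(\hat\theta)\ge13\ell$.

\emph{Step 4: counting episodes.} Draw $z$ uniformly from $\mathcal Z$. Put $\ell_1=\lfloor\ell/5\rfloor$, and suppose the algorithm uses at most $N_0=\ell_1Q/(100p)$ episodes. Call an episode a \emph{visit} if it enters the averaging phase. The \emph{level} $l$ is the largest index accepted at the gate so far, initially $0$.

First consider a restricted environment. It treats $a_z$ like the other actions at $s_*$, and it rejects every $(i,h)$ with $i>l+1$. Up to the moment level $l$ is reached, its responses involve only $z_1,\dots,z_l$. While the level is $l$, they involve only $z_1,\dots,z_{l+1}$. In both cases the remaining vectors are conditionally independent and uniform.

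Condition on the moment level $l<\ell$ is reached. Until level $l+1$ is reached, the responses can be simulated from $z_1,\dots,z_l$ and the signs $X$ observed in hint states of index $l$, by rejecting all guesses $(l+1,h)$. The current episode and the next $Q-1$ visits contain at most $Q$ such signs and at most $Q$ such guesses. By Lemma~\ref{lem:code}(b), level $l+1$ is reached within fewer than $Q$ further visits with probability at most $1/4$.

To reach level $\ell_1$ within $\ell_1Q/10$ visits, this must happen for at least $0.9\ell_1$ levels. By Markov's inequality that has probability at most $0.28$. The expected number of visits is at most $pN_0$, so there are more than $\ell_1Q/10$ visits with probability at most $0.1$. If the level stays below $\ell_1$, then by Lemma~\ref{lem:land}(d) a successful $\hat\theta$ must hold a vector $z_i$ that is still uniform on $\mathcal C_i$. By Lemma~\ref{lem:code}(a) this has probability at most $1/(U\kappa)$.

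Couple the true and restricted environments. They agree until the algorithm plays $a_z$ or a correct $(i,h)$ with $i>l+1$. While the level is below $\ell_1$ and there have been at most $\ell_1Q/10$ visits, this happens with probability at most
\[
\frac{N_0}{U\kappa}+\frac{\ell_1Q}{10U}\le0.03 .
\]
So the success probability, averaged over $z$, is below $1/2$. Finally, \eqref{eq:par} gives
\[
N_0\ge\frac{c\,\ell m}{p\nu^2}\ge\frac{c\,\ell^3p\,d\,\Gamma^2}{\eps^2}\ge\frac c{\Lambda^{12}}\cdot\frac{\kappa\,\ell_0d\,\Gamma^3}{\eps^2},
\]
and $\ell_0d=\kappa_h\min\{d,\sqrt{dD}\}$.
\end{proof}

\section{Conclusions}\label{sec:conc}
NPG-MR reaches last-iterate optimality with a number of trajectories whose leading term is quadratic in $1/\mu_F$ and eventually sublinear in $d$. On the range of Theorem~\ref{thm:lower} the quadratic dependence is necessary, and the whole bound is sharp up to dimension $D$.

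Three questions remain open. Above $D$, the exponent of $d$ lies between $1/2$ and $2/3$, and we do not know its value. The hard instances have $\eps_0\approx\kappa\eps$, so the lower bound does not cover $\bias=0$ or guarantees with a larger multiple of $\eps_0$. Finally, NPG-MR stores $d\times d$ matrices and re-evaluates its buffer at every step. We have not optimized this computational cost or tested the method numerically.

\section{Proofs of Technical Lemmas}\label{sec:lemmas}
We use three standard inequalities.
\begin{itemize}
\item[(I1)] \cite{pinelis} A sum of $k$ martingale differences in Euclidean space, each of norm at most $a$, has norm above $x$ with probability at most $2e^{-x^2/(2ka^2)}$.
\item[(I2)] \cite{pinelis} Take $k$ i.i.d.\ vectors with $\|X\|\le a$ and $\E\|X\|^2\le s^2$. With probability at least $1-2e^{-\lambda}$, their average is within $C(s\sqrt{\lambda/k}+a\lambda/k)$ of $\E X$.
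\item[(I3)] \cite{tropp} Take $k$ i.i.d.\ positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $a$. For $x\le1$, their average differs from $I$ by more than $x$ in norm with probability at most $2de^{-kx^2/(3a)}$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:basic}}
We have $p_{\theta+v}\le e^{L\sqrt{M_g}\|v\|}p_\theta$, and $L$ has exponential tails. This justifies differentiating under the integral.

(a) Given $L$, the scores are martingale differences. Hence $\E S_\theta S_\theta^\top=\sum_h\gamma^h\E[\psi_\theta\psi_\theta^\top(s^h,a^h)]=\Gamma F(\theta)$. The tail bound is trivial for $\lambda<1$. For $\lambda\ge1$ we have $\Prob(L>2\lambda\Gamma)\le e^{-\lambda}$, and given $L\le2\lambda\Gamma$, (I1) bounds the probability by $2e^{-\lambda}$.

(b) We have $\nabla^2J=\Gamma\,\E[r(\tau)(S_\theta S_\theta^\top+\nabla S_\theta)]$, whose norm is at most $\Gamma^2(\|F\|+M_h)\le2\Gamma^2M_h$. The second claim follows from Jensen's inequality, $|r|\le1$ and (a).

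(c) The first two derivatives of $s\mapsto\sqrt{p_{\theta+sv}}$ are
\[
\tfrac12\ip vS\sqrt p\qquad\text{and}\qquad\big(\tfrac14\ip vS^2+\tfrac12v^\top\nabla S\,v\big)\sqrt p,
\]
with $S$ and $p$ taken at $\theta+sv$. At $s=0$ the first has $L^2$ norm $\frac12\sqrt\Gamma\|v\|_{F(\theta)}$. By (a), $\E\|S\|^4\le CM_g^2\Gamma^2$, and also $\E L^2\le2\Gamma^2$. So the second has norm at most $C\Gamma(M_g+M_h)\|v\|^2$ for every $s$. Taylor's formula and Minkowski's inequality finish the proof. \qed

\subsection{Proof of Lemma \ref{lem:cert}}
The distribution $\tilde d_{\pi^*}$ does not depend on $\theta$, so the bounds on $u$ follow from Assumption~\ref{as:smooth}. By \eqref{eq:pdl}, the residual in Assumption~\ref{as:local} has mean $(1-\gamma)(\Delta(\theta)-\ip{u(\theta)}{w^*_\theta})$. By Jensen's inequality this mean is at most $\sqrt{\bias}$. \qed

\subsection{Proof of Lemma \ref{lem:inv}}
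Let $A_j=F^{-1/2}\hat F_jF^{-1/2}$. Before replacement, $A_j$ is an average of $K$ matrices with mean $I$ and norm at most $\kappa$. By (I3) it is replaced with probability at most $2de^{-\iota^2/192}\le e^{-2\iota}$. A union bound gives the first claim.

After replacement the $A_j$ are i.i.d., with $\|A_j-I\|\le1/8$. Their mean $\bar A$ satisfies $\|\bar A-I\|\le\kappa e^{-2\iota}$. The errors $E_j=F^{1/2}P^jF^{1/2}-I$ obey $\|E_0\|\le1/7$ and
\[
E_j=(I-A_0^{-1}A_j)E_{j-1}+A_0^{-1}(I-A_j).
\]
Hence $\|E_j\|\le\frac27\|E_{j-1}\|+\frac17$, and $\|E_j\|\le1/5$ by induction. Given $A_0$, the matrix $A_j$ is independent of $E_{j-1}$. So the conditional means obey the same recursion with $\bar A$ in place of $A_j$, and
\[
\|\E[E_\iota\mid A_0]\|\le\tfrac17\big(\tfrac27\big)^\iota+\tfrac85\kappa e^{-2\iota}\le e^{-\iota}.
\]
Taking the expectation over $A_0$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:buffer}}
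Let $\mathcal K$ be the set of pairs $(\theta,v)$ with $\theta$ as in the lemma and $\|v\|_{F(\theta)}\le1$. Put $f_{\theta,v}(\tau)=\min(1,\omega)\ip v{g(\tau;\theta)}$. By duality, it suffices to bound the error of the buffer average of $f_{\theta,v}$ uniformly on $\mathcal K$. Since $\min(1,\omega)^2\le\omega$, Lemma~\ref{lem:basic}(b) gives $\E_{p_{\bar\theta}}f_{\theta,v}^2\le\Gamma^3$.

Let $\bar f_{\theta,v}=f_{\theta,v}\mathbf 1\{L\le2\iota\Gamma\}$. With probability at least $1-Be^{-\iota}$, the truncation affects no buffer trajectory. It changes each mean by at most $\Gamma^{3/2}e^{-\iota/2}$. Also $|\bar f_{\theta,v}|\le2\iota\sqrt\kappa\,\Gamma^2$.

In the variables $(\mu_F(\theta-\bar\theta)/\sqrt{M_g},\sqrt{\mu_F}\,v)$, the set $\mathcal K$ lies in a ball of radius $6$ in $\R^{2d}$. In these variables $\min(1,\omega)$ is $L\kappa$-Lipschitz. On that ball, $\ip vg$ is bounded by $C\Gamma L\sqrt\kappa$ and is $C\Gamma L\sqrt\kappa\,\kappa_h$-Lipschitz. So $\bar f$ is $e^{\iota/10}$-Lipschitz.

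Take an $e^{-\iota}$-net of $\mathcal K$ with at most $e^{3d\iota}$ points, and apply (I2) at each point with $\lambda=4d\iota$. With probability at least $1-(B+2)e^{-\iota}$, the uniform error is at most
\[
C\Big(\sqrt{\frac{d\iota\Gamma^3}B}+\frac{d\iota^2\sqrt\kappa\,\Gamma^2}B\Big)+2e^{-0.9\iota}+\Gamma^{3/2}e^{-\iota/2}\le\frac{C\eps}{\iota^{3/2}\sqrt\kappa}\le\frac\eps{\sqrt{\kappa\iota}},
\]
where we used $\eps\le\Gamma$. \qed

\subsection{Proof of Lemma \ref{lem:fresh}}
The vector $F(\theta)^{-1/2}e$ is the centered average of $b$ copies of $X=w(\tau)F(\theta)^{-1/2}g(\tau;\theta)$. Here $w=1$ if $d_\star=d$, and $w=(1-1/\omega)_+$ otherwise. With $a=2\sqrt{\kappa\Gamma^3}$, Lemma~\ref{lem:basic}(a) gives $\Prob(\|X\|>\lambda a)\le3e^{-\lambda}$.

If $d_\star=d$, then $\E\|X\|^2\le d\Gamma^3$ by Lemma~\ref{lem:basic}(b). Otherwise, $(1-y)_+\le2|1-\sqrt y|$ gives $\E w^2\le4\Hel(\theta,\bar\theta)^2$, so
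\[
\E\|X\|^2\le\iota^2a^2\,\E w^2+Ca^2e^{-\iota/2}\le C\iota^3d_\star\Gamma^3 .
\]
Here we split according to whether $\|F(\theta)^{-1/2}g\|\le\iota a$, and used the tail bound for this unweighted vector. In both cases $\E\|e\|_{F(\theta)^{-1}}^2\le\E\|X\|^2/b\le\sigma^2$.

Now replace $X$ by $X\mathbf 1\{\|X\|\le\iota a\}$. This alters some sample with probability at most $3be^{-\iota}$, and it moves the mean by at most $(3e^{-\iota}\E\|X\|^2)^{1/2}$. By (I2), with probability at least $1-(3b+2)e^{-\iota}$,
\[
\|e\|^2_{F(\theta)^{-1}}\le C\Big(\frac{\iota^4d_\star\Gamma^3}b+\frac{\iota^4\kappa\Gamma^3}{b^2}\Big)\le\frac{C\eps\Gamma^2}\iota\le\sigma^2 .
\]
The second inequality uses $b\ge\iota^5d_\star\Gamma/\eps$ and $b^2\ge\iota^{10}\kappa\Gamma/\eps$. \qed

\subsection{Proof of Lemma \ref{lem:land}}
Let $q_i(\theta)=\|\theta_{[i]}\|^2-\sin\ip{z_i}{\theta_{[i]}}-\alpha_0^2+\sin\alpha_0$. This is $1$-strongly convex in $\theta_{[i]}$, with minimum $0$ at $\alpha_0z_i$. Hence
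\[
\|\theta_{[i]}-\alpha_0z_i\|^2\le2q_i\le\|\nabla q_i\|^2 .
\]
Put $\vartheta_i=\varsigma(400q_i)$. If $\vartheta_i<1$, then $q_i<1/200$ and $\theta$ holds $z_i$.

Fix a smooth $\chi\ge0$ supported on $[0,17]$. We require it to be nondecreasing on $[0,3]$ with $\chi'\ge800$ on $[1,2]$, constant on $[3,16]$, and nonincreasing on $[16,17]$. Then $\chi\ge\chi(1)>0$ on $[1,16]$. Since $\chi\ge0$ has a bounded second derivative, $(\chi')^2\le C\chi$.

Write $x_i=x-10i$ and $\phi(x)=x-2\int_0^x\varsigma(s-10\ell-9)\,ds$. Thus $\phi'=1$ for $x_\ell\le10$, and $\phi'=-1$ for $x_\ell\ge11$. Define
\begin{align*}
\Psi&=\phi(x)-\Big(\prod_{j=0,1}\varsigma(6-\|y^j\|^2)\Big)\Big(\sum_{i=1}^\ell\chi(x_i)q_i+\sum_{j=0,1}(\|y^j\|^2-1)_+^3\Big),\\
\Phi&=\varsigma(x+3)\,\varsigma(13-x_\ell)\prod_{j=0,1}\varsigma(4-\|y^j\|^2)\prod_{i=1}^\ell\big(1-\varsigma(x_i)\varsigma(16-x_i)\vartheta_i\big).
\end{align*}

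(a) Near any point at most two indices $i$ are active, and they use different blocks $y^j$. This gives the derivative bounds, and $\Psi\le\phi\le10\ell+11$. On the support of $\Phi$ we have $-2\le x\le10\ell+12$ and $\|y^j\|^2\le3$. There the cutoff in $\Psi$ equals $1$ and $|\Psi-x|\le C$. Finally $\Phi(0)=1$ and $\Psi(0)=0$.

We also record a bound for later use. If $\|\theta_{[i]}\|\ge1$, then $\ip{\theta_{[i]}}{\nabla q_i}\ge2\|\theta_{[i]}\|^2-\|\theta_{[i]}\|\ge0$. So the two contributions to the gradient of $\Psi$ in one block have a nonnegative inner product. On the support of $\Phi$ it follows that
\begin{equation}\label{eq:push}
\|\nabla\Psi\|\ge\chi(x_i)\sqrt{2q_i}\ \text{ for every }i,\qquad \|\nabla\Psi\|\ge6\ \text{ if some }\|y^j\|^2\ge2 .
\end{equation}

(b) Where $\Phi=0$ we have $\nabla\Phi=0$. Elsewhere, the product rule writes $\nabla\Phi$ as a nonnegative combination of the unit vectors below, where $e_x$ is the direction of $x$. Each occurs only under the stated condition.
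\begin{itemize}
\item $e_x$, when $x\in[-2,-1]$, or when $x_i\in[14,15]$ with $i<\ell$. Then all $\chi'(x_j)$ vanish and $\partial_x\Psi=1$.
\item $-e_x$, when $x_\ell\in[11,12]$. Then $\partial_x\Psi=-1$.
\item $-e_x$, when $x_i\in[1,2]$ and $q_i\ge1/400$. Then $\partial_x\Psi=1-\chi'(x_i)q_i\le-1$.
\item $-\nabla q_i/\|\nabla q_i\|$, when $x_i\in[1,15]$ and $1/400\le q_i\le1/200$. Then $\|\theta_{[i]}\|<1$, and the derivative of $\Psi$ in this direction is $\chi(x_i)\|\nabla q_i\|\ge c$.
\item $-y^j/\|y^j\|$, when $\|y^j\|^2\in[2,3]$. The derivative of $\Psi$ in this direction is at least $6$.
\end{itemize}
Each vector has inner product at least $c$ with $\nabla\Psi$. The triangle inequality gives (b).

(c) By (a), $\Phi\ge8/21$, so it remains to show $\|\nabla\Psi\|\ge c$. There are three cases.
\begin{itemize}
\item If $x_\ell\ge11$, then $\partial_x\Psi=-1$.
\item If $x_\ell\in[10,11]$, then $R\le19\ell$ forces $\Phi<1$. So $q_\ell>1/400$ or some $\|y^j\|^2>2$, and \eqref{eq:push} applies.
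\item If $x_\ell\le10$, then either $\partial_x\Psi\ge1/2$ or $\chi'(x_i)q_i\ge1/4$ for some $i$. In the latter case both factors are bounded, so both are at least $c$. Then $\chi(x_i)\ge c$, and \eqref{eq:push} applies.
\end{itemize}

(d) Here $\Phi>0$ and $x\ge3\ell-C$. The index $i=\min\{\ell,\lfloor(x-2)/10\rfloor\}$ is at least $\ell/4$ and has $x_i\in[2,12]$. The $i$th factor of $\Phi$ is then $1-\vartheta_i$, so $\vartheta_i<1$.

(e) For $0\le i\le\ell$, let $\Phi^{(i)}$ be $\Phi$ with $\vartheta_j$ replaced by $1$ for all $j>i$. Put $\Phi^{(-1)}=0$ and $\Phi_i=\Phi^{(i)}-\Phi^{(i-1)}$. Then $\Phi=\sum_i\Phi_i$, and $\Phi_i$ depends only on $z_1,\dots,z_i$. For $i\ge1$ it vanishes unless $\vartheta_i<1$.

For $i<\ell$, the function $\Phi_i$ also vanishes when $x\ge10i+12$, because the intervals $[10j+2,10j+14]$ with $i<j\le\ell$ cover $[10i+12,10\ell+12]$. Hence on the support of $\Phi_i$,
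\[
\Psi=\Psi^{(i)}+\chi(x_{i+1})\sin\ip{z_{i+1}}{\theta_{[i+1]}},
\]
where $\Psi^{(i)}$ is $\Psi$ with $z_j=0$ for all $j>i$. Take $f_i=\Phi_i\cdot(\Psi^{(i)}+10\ell)$ and $\tilde f_i=\Phi_i\,\chi(x_{i+1})$. Their bounds follow as in (a). \qed

\subsection{Proof of Lemma \ref{lem:code}}
The numbers $\kappa,\ell,m,Q,U$ are at most $(\kappa\Gamma/\eps)^C$, and $m\ge\Lambda/3$. For large $C_1$ they are therefore all at most $e^{m/1000}$.

Fill each bin with $\lceil e^{m/30}\rceil$ independent uniform points of the cube $\{\pm m^{-1/2}\}^m$. There are at most $e^{m/20}$ points in total. Two of them have inner product above $1/2$ with probability at most $e^{-m/8}$. So with probability above $1/2$ all points are distinct and (a) holds.

Let $V=e^{m/200}$. Consider all functions on the cube of the form
\[
\mathcal L(z)=\prod_{j=1}^Q\big(1+c_j\sin\ip z{y_j}\big),\qquad |c_j|\le1,\quad y_j\in\R^m .
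\]
We claim that with probability above $1/2$, every bin and every such $\mathcal L$ satisfy
\begin{equation}\label{eq:bins}
\operatorname*{avg}_{z\in\mathcal C_{i,h}}\min\{\mathcal L(z),8V\}\le1+\operatorname*{avg}_{z\in\text{cube}}\mathcal L(z).
\end{equation}
Indeed, $\mathcal L(z)$ is $2^Q$-Lipschitz in each of its $Q(m+1)$ parameters, and it has period $2\pi\sqrt m$ in each coordinate of $y_j$. So the family has a uniform $1/8$-net with at most $\exp(CQ^2m^2)$ members. Fix a member and a bin. By Hoeffding's inequality, the left side of \eqref{eq:bins} exceeds its expectation by $1/2$ with probability at most
\[
\exp\big(-e^{m/30}/(128V^2)\big)\le\exp\big(-e^{m/50}/128\big).
\]
A union bound over the net and the $\ell U$ bins proves the claim. Fix bins for which both (a) and \eqref{eq:bins} hold.

To prove (b), let $\E_0$ refer to the experiment in which the $j$th sign $X_j$ has conditional mean $o_j$. The likelihood ratio of the experiment with hidden vector $z$ has the form $\mathcal L(z)$ above, with $c_j=\nu\xi_jX_j/(1+o_jX_j)$, so that $|c_j|\le2\nu$. Each factor has conditional mean $1$ under $\E_0$. Hence, for every $z$ in the cube,
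\[
\E_0\mathcal L(z)=1,\qquad \E_0\mathcal L(z)^2\le(1+4\nu^2)^Q\le V .
\]
Using $\mathcal L\le\min\{\mathcal L,8V\}+\mathcal L^2/(8V)$ and \eqref{eq:bins}, the probability of naming the right bin is
\[
\frac1U\,\E_0\sum_{h\text{ named}}\ \operatorname*{avg}_{z\in\mathcal C_{i,h}}\mathcal L(z)\le\frac QU\,\E_0\Big[1+\operatorname*{avg}_{z\in\text{cube}}\mathcal L(z)\Big]+\frac18=\frac2\ell+\frac18\le\frac14 .
\]
This proves (b). \qed

\end{document}
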